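# The Limits of Solving Continual Learning by OOD Detection, Replay and Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Class incremental learning (CIL) can be solved by training one out-of-distribution (OOD) detector per task, freezing it, and predicting the task with the highest score. Kim et al. (2022) showed that good detectors give good task prediction. This paper determines how good such a system can be, over *all* detectors, when the tasks have radius $R$ and are linearly separated by a gap $\gamma\le R$. With $T$ tasks and $n$ examples per task, the minimax error of separately trained detectors is

$$\min\{1,\;T\,n^{-1/\lfloor R^2/\gamma^2\rfloor}\},$$

up to a logarithmic factor and constants depending on $R/\gamma$. Joint training has rate $1/n$, so separate training moves the margin from a constant factor into the exponent. A new prototype method attains the bound, although OOD detection itself is not learnable in this setting. We then add a replay buffer of $m$ examples and an oracle for affine output calibration. For two tasks, the minimax error becomes $\min\{1/m,\;n^{-\Theta(\gamma^2/R^2)}\}$, with the same qualifications. Training on $m$ examples per task therefore remains optimal until $n$ reaches $m^{\Theta(R^2/\gamma^2)}$.

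## 1 Introduction

A continual learner receives tasks one after another. In CIL, it must finally classify a test point without being told which task produced it. Kim et al. [1] split this problem into *within-task prediction* (WP) and *task-id prediction* (TP), and they bounded the TP loss by the losses of per-task OOD detectors.

Their analysis suggests a recipe: train a strong detector for each task, protect it from forgetting, and compare the outputs. Their method Sup+CSI does this, and Sup+CSI+c also rescales and shifts each output using a memory buffer. They further suggest treating replayed examples as OOD data for the current task. We formalize these designs as follows. Here $S_t$ is the training sample of task $t$, and $\omega$ is shared randomness, such as a random backbone.

**Isolated learner.** Task $t$ produces a real-valued score $f_t(x)=A_t(x;S_t,\omega)$. The predicted task is $\arg\max_t f_t(x)$.

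**Calibrated replay learner (two tasks).** Task 1 produces a frozen score $f_1(x)=A_1(x;S_1,\omega)$. It passes on a buffer $B$ holding the first $m\le n$ points of $S_1$, and an arbitrary $s$-bit summary $W=W(S_1,\omega)$. Task 2 produces $f_2(x)=A_2(x;S_2,B,W,\omega)$. An oracle that knows both scores and the true distributions then chooses $\alpha_t>0$ and $\beta_t\in\mathbb R$. The predicted task is $\arg\max_t(\alpha_tf_t(x)+\beta_t)$.

The maps $A_t$ are arbitrary measurable functions, with no limit on model size or computation. Ties go to the smaller index.

The theory in [1] concerns a model that has already been trained, and it leaves open what training can achieve. We study this question when linear classifiers separate the tasks with a margin. We prove that (1) isolated learners need about $(T/\varepsilon)^{\lfloor R^2/\gamma^2\rfloor}$ examples per task to reach a small error $\varepsilon$, (2) this many suffice, and (3) replay and oracle calibration together cannot improve on a perceptron trained on the buffer, unless the sample size is exponential in $R^2/\gamma^2$.

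## 2 Related Work

The closest model is that of Goldberg [2], who studied PAC learning by discriminant functions that are each trained on one class. Our isolated learner is essentially his model. He gave algorithms for several concept classes, including halfspaces in the plane, and asked whether the restriction makes learning harder. Zheng et al. [3] call such rules marginal classifiers. We know of no published result that determines their rate under a margin, with or without replay and calibration.

A sequel to [1] proves that CIL is learnable provided that OOD detection is learnable for each task [4]. Fang et al. [5] showed that OOD detection is learnable only under restrictions. It is not learnable in our setting, so our upper bound does not follow from [4]. Khademi Nori and Kim [6] show that generative classifiers can avoid task confusion. Khademi Nori and Wang [7] bound the task confusion of prototype heads by a quantity exponentially small in a Mahalanobis margin, assuming Gaussian classes. Our bounds are distribution-free and finite-sample, and the lower bound covers every per-class generative classifier.

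Replayed examples are used as OOD data in [4, 8]. GDumb [9] showed empirically that training on the buffer alone is hard to beat, and Corollary 1 gives a minimax counterpart. Chen et al. [10] prove lower bounds on the total memory of a continual learner. Our frozen detectors may have unlimited size.

We use several known tools: core-sets for balls [11], sample compression [12], the perceptron bound [13], and the standard information argument for one-way communication [14]. Our lower bounds arrange local views in a cycle on which they cannot all be answered correctly. This idea is in the spirit of Linial's argument [15] and the odd-cycle game [16].

## 3 The Limits of Task-ID Prediction by Frozen Detectors

This section first gives matching bounds for isolated learners and then adds replay and calibration.

### 3.1 Problem Setting

Task $t$ has a distribution $P_t$ on $\mathbb R^d$, and $S_t$ consists of $n$ independent draws from it. The dimension $d$ is arbitrary. Let $\mathcal K_t$ be the convex hull of the support of $P_t$.

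**Assumption 1.** Each $\mathcal K_t$ lies in some closed ball of radius $R$.

**Assumption 2.** For $t\ne u$, the distance between $\mathcal K_t$ and $\mathcal K_u$ is at least $\gamma$.

Throughout, we write
$$\rho=R^2/\gamma^2\ge1,\qquad k=\lfloor\rho\rfloor .$$
The TP error is $\frac1T\sum_tP_t(\text{predicted task}\ne t)$. Let $\mathcal E_{\rm iso}(n,T)$ be the infimum, over isolated learners, of the worst expected TP error under Assumptions 1 and 2. Define $\mathcal E_{\rm rep}(n,m,s)$ in the same way for calibrated replay learners. Learners may know all the numerical parameters.

**Remark 1.** A wrong task gives a wrong class, so our lower bounds hold for CIL even when WP is perfect. They also bound the expected CIL cross-entropy of [1], since a misclassified point has cross-entropy at least $\ln2$. Conversely, the CIL error is at most the sum of the TP and WP errors.

**Remark 2.** Taking the largest of the concatenated logits of separately trained heads is an isolated rule. So is multiplying WP by normalized OOD probabilities, because the normalizer is common to all tasks. Sup+CSI is therefore an isolated learner.

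### 3.2 A Lower Bound for Every OOD Detector

**Theorem 1.** *For all $T\ge2$ and $n\ge1$,*
$$\mathcal E_{\rm iso}(n,T)\ \ge\ \frac{1}{150(k+1)}\min\{1,\;T\,n^{-1/k}\}.$$

See Appendix A.1 for the proof. A point in the hard instance consists of $k+1$ tokens, read along a path in a tree. A second task drops the root token and appends a new leaf token. The root token separates the two tasks, but the second task cannot tell it from one of its own unseen leaves. The first task must therefore score the point higher. After $k+1$ such shifts, the required inequalities form a cycle, and one of them must fail.

In particular, reaching error $1/(300(k+1))$ takes at least $(2T)^k$ examples per task. Joint training needs $O(Tk^2)$, by applying Proposition 1 below to each pair of tasks.

### 3.3 The Lower Bound Is Attained

Set $\delta=(k+1-\rho)/(k+2)$ and $q=1+\lceil4(k+1)^2/\delta^2\rceil$. Both depend only on $\rho$.

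**Theorem 2.** *For all $T\ge2$ and $n\ge1$,*
$$\mathcal E_{\rm iso}(n,T)\ \le\ 12\,k\,T\left(\frac{q\ln(n+1)}{n}\right)^{1/k}.$$

The learner is described in Sec. 4.1 and analyzed in Appendix A.2. Theorems 1 and 2 determine both the exponent of $n$ and the dependence on $T$. The exponent is a step function of the margin: it is $1$ for $1\le\rho<2$, it is $1/2$ for $2\le\rho<3$, and so on.

### 3.4 Replay and Calibration

With a buffer, there is a simple baseline that discards most of the data.

**Proposition 1.** *For $m\ge1$, a learner that uses only $m$ points of each task, and no calibration, achieves $\mathcal E_{\rm rep}(n,m,0)\le576\rho/m$.*

One might expect detectors trained on all $n$ points to improve substantially on this baseline. The next theorem shows that they cannot.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every integer $h$ with $1\le h\le\rho/45$,*
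$$\mathcal E_{\rm rep}(n,m,s)\ \ge\ \frac ch\,\min\left\{n^{-1/h},\ \frac{\rho}{h\,(m+h^2s)}\right\}.$$
*The second term is omitted if $m=s=0$.*

See Appendix A.3 for the proof. The oracle may choose a different calibration at every step of the cycle, which defeats the argument for Theorem 1. We therefore run three cycles at once, one of them in the opposite direction to the other two.

**Corollary 1.** *Let $1\le m\le n$ and $\rho\ge45$.*

*i) If $n\le(m/\rho)^h$ for an integer $1\le h\le\rho/45$, then*
$$\frac{c}{h^2}\cdot\frac\rho m\ \le\ \mathcal E_{\rm rep}(n,m,0)\ \le\ 576\,\frac\rho m .$$

*ii) For a constant $C_\rho$ depending only on $\rho$,*
$$\frac c\rho\min\left\{\frac1m,\ n^{-90/\rho}\right\}\ \le\ \mathcal E_{\rm rep}(n,m,0)\ \le\ C_\rho\min\left\{\frac1m,\ \Big(\frac{\ln(n+1)}n\Big)^{1/\rho}\right\}.$$

Proposition 1 and Corollary 1 are proved in Appendix A.4. Part i) says that the baseline is optimal, in both $\rho$ and $m$, for any fixed polynomial amount of data. Part ii) says that, up to a constant in the exponent, the best strategy uses either the buffer alone or the detectors alone.

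Even if the old detector is unfrozen, the extra data gain at most a small power of $n$.

**Proposition 2.** *Let $T=2$, $m\ge1$, $\rho\ge4$ and $k'=\lfloor\rho/2\rfloor-1$. Suppose each score may depend on its own sample and on the first $m$ points of the other sample, with no oracle. Then the worst-case expected error is at least $n^{-1/k'}/(600\rho m)$.*

See Appendix A.5 for the proof.

## 4 A New CIL Technique and Its Implications

### 4.1 Multi-Level Prototypes

Rescale so that $\gamma=1$. Write $\mathrm{Ball}(z,r)=\{x:\|x-z\|^2\le r\}$, so that $r$ is a *squared* radius. Define
$$r_j=\rho-j+(j+1)\delta\qquad(0\le j\le k).$$
Then $r_0=\rho+\delta\le k+1$, $\;r_j-1=r_{j+1}-\delta$, and $r_k=1-\delta$.

Let $\lambda=q\ln(n+1)/n$. Theorem 2 is trivial if $\lambda>1$, so assume $\lambda\le1$ and put $b=\lfloor\lambda^{-1/k}\rfloor$.

**Candidates.** Let $\eta=\delta/(2(k+1))$. A sequence of points generates a prototype $z$ as follows. Start at the first point, and for each later point $x$ update $z\leftarrow(1-\eta)z+\eta x$. Let $Z(S)$ be the set of prototypes generated by sequences of at most $q$ points of $S$, with repetitions allowed.

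**Training.** For each level $j<k$ separately, task $t$ greedily chooses $b^j$ balls $\mathrm{Ball}(z,r_j)$ with $z\in Z(S_t)$. Each choice covers as many still uncovered sample points as possible. At level $k$, it takes $\mathrm{Ball}(z,r_k)$ for every $z\in Z(S_t)$. Let $U_{t,j}$ be the union of the balls at level $j$.

**Prediction.** The score is the deepest level that covers the point:
$$f_t(x)=\max\{j:x\in U_{t,j}\},$$
with $f_t(x)=-1$ if no level covers it.

For fixed $\rho$, the method runs in time polynomial in $n$ and $d$, and it does not need to know $T$. It works because projecting a wrong task's prototype onto the true task's hull lowers its squared distance to the test point by at least 1. The true task, which has $b$ times as many prototypes at the next level, can then usually cover the point one level deeper.

### 4.2 Accurate CIL without Accurate OOD Detection

**Proposition 3.** *Let $j$ be uniform in $[K]$, let $P_1$ be uniform on $\{e_i:i\ne j\}\subset\mathbb R^K$, and let $P_2$ be the point mass at $e_j$. Assumptions 1 and 2 hold with $R=\gamma=1$. Every isolated detector for task 1 has expected AUC at most $1/2+n/(K-1)$ against task 2.*

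See Appendix A.6 for the proof. For $K\gg n$, the detector is essentially at chance, yet Theorem 2 gives TP error $O(\ln(n+1)/n)$. This is consistent with the necessity theorem of [1], whose detectors are extracted from the final classifier and so depend on all tasks. That theorem does not extend to the detectors that are actually trained on each task.

### 4.3 Implications for Existing Methods and Future Research

**Implication for detector design.** No replacement for CSI in Sup+CSI can improve the worst-case exponent $1/k$. What the optimal method needs is that scores be comparable across tasks at the same test point.

**Implication for calibration and replay.** Sup+CSI+c uses its buffer only to fit $\alpha_t$ and $\beta_t$. For positive scales, Theorem 3 applies with $m=s=0$, whatever the size of that buffer. Calibration thus improves the exponent by at most a constant factor. Weights shared with later tasks, as in HAT+CSI, count toward $s$.

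**Limitations and future work.** The bounds are worst-case, the hard instances are high-dimensional, and we report no experiments. Theorem 1 is informative only for errors of order $1/k$ or smaller. We have not optimized the constant 90 in Corollary 1, and we do not know whether Proposition 2 is tight. Theorem 3 is numerically weak when the shared network is large.

## 5 Conclusion

This paper studied the best performance that frozen per-task detectors can reach on linearly separable tasks. Without replay, the sample complexity is $(T/\varepsilon)^{\lfloor R^2/\gamma^2\rfloor}$ up to logarithmic and margin-dependent factors, and multi-level prototypes attain it. With forward replay and oracle calibration, a perceptron trained on the buffer remains optimal until the sample size is exponential in $R^2/\gamma^2$.

## A Proofs of Theorems, Propositions and Corollary

### A.1 Proof of Theorem 1

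We first set up a construction that Theorem 3 also uses.

**Words and trees.** Fix $L\ge2$, an alphabet $[K]$, and degrees $b_\ell\ge1$ for $\ell\in\mathbb Z_L$. A *word* $x\in[K]^{\mathbb Z_L}$ is identified with the vector $\sum_\ell e_{\ell,x_\ell}\in\mathbb R^{LK}$.

An *$\ell$-tree* is a rooted tree with all leaves at depth $L-1$. Its nodes at depth $j$ belong to layer $\ell+j$, and each non-leaf node in layer $i$ has $b_i$ children. Every node has an independent uniform label in $[K]$. The path to a leaf meets each layer once, so each leaf spells a word. All leaves are equivalent under automorphisms of the unlabelled tree.

Let $v$ be a child of the root. The *shift at $v$* is the $(\ell+1)$-tree obtained from the labelled subtree at $v$ by giving each of its leaves $b_{\ell-1}$ *new children* with fresh labels. The new children lie in layer $\ell$.

**The cycle graph.** Start with a directed cycle $c_0\to c_1\to\dots\to c_{L-1}\to c_0$, with $c_\ell$ in layer $\ell$. Give each $c_\ell$ another $b_\ell-1$ out-neighbours, each the root of its own attached $(\ell+1)$-tree with edges directed away from the root. Label all vertices independently and uniformly. Call this graph $G$, and let $x^*$ be the word of the cycle.

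**Lemma 1.** *Fix $\ell$.*

*i) The walks of at most $L-1$ steps from $c_\ell$ form an $\ell$-tree $\tau$, in which $c_{\ell-1}$ is a leaf with word $x^*$. The tree $\tau$ is disjoint from the trees attached at $c_{\ell-1}$.*

*ii) The walks of at most $L-1$ steps from the out-neighbours of $c_\ell$ form the shifts of $\tau$, with one exception: the new children of $c_{\ell-1}$ are $c_\ell$ and the roots of the trees attached at $c_{\ell-1}$. All other new leaves are distinct vertices outside $\tau$ and outside these attached trees.*

*Proof.* A walk that leaves the cycle never returns. Hence a walk of at most $L$ steps from $c_\ell$ is the unique shortest path to its endpoint, unless it is the full turn around the cycle. The roots attached at $c_{\ell-1}$ are at distance $L$ from $c_\ell$. Both statements follow. ∎

**The instance.** Take $L=k+1$ and all degrees equal to $b=\lceil(2n)^{1/k}\rceil$. Then $2\le b\le3n^{1/k}$. Put $g=\min\{\lfloor T/2\rfloor,b\}$. Choose $\ell$ uniformly and draw an $\ell$-tree. Define:

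- $T-g$ *upper* tasks, which are copies of this tree with independently relabelled roots;
- $g$ *lower* tasks, which are its shifts at the first $g$ children of the root.

Each task is uniform on the leaves of its tree. Assign the indices $1,\dots,T$ by a uniformly random permutation.

With probability $1-o(1)$ as $K\to\infty$, all independently drawn labels are distinct. Each task then lies within distance $\sqrt k$ of the basis vector of its root. The root coordinate of an upper task equals 1 on that task and 0 on every other task. The root coordinate of a lower task separates it from the other lower tasks in the same way. After scaling by $\gamma$, Assumptions 1 and 2 hold.

**Reduction to the cycle.** Draw a uniform task $t$ and a test leaf from it. With probability at least $g/(2b)$, the task is upper and the leaf lies in the subtree of one of the first $g$ children. In that case, let $u$ be the lower task at this child. The pair $(t,u)$ is a uniform ordered pair of distinct indices, independent of $\ell$.

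Condition further on the event that $S_t$ misses the test leaf and $S_u$ misses the first new child of that leaf. Whatever $(\ell,t,u)$ is, this event has probability $(1-b^{-k})^{2n}\ge1/4$.

In $G$, for each $\ell$, let $S^\ell$ consist of the words of $n$ independent uniform walks of $L-1$ steps from $c_\ell$, excluding the walk along the cycle. By Lemma 1, the conditional law of (test word, $S_t$, $S_u$) given $(\ell,t,u)$ is the law of $(x^*,S^\ell,S^{\ell+1})$. Indeed, the only label that is not fresh in Lemma 1 ii) belongs to the excluded new child $c_\ell$.

**One comparison must fail.** Order the pairs
$$Y_{\ell,t}=\big(A_t(x^*;S^\ell,\omega),\,-t\big)$$
lexicographically. The event $Y_{\ell,t}<Y_{\ell+1,u}$ corresponds to an error.

Fix an unordered pair $\{t,u\}$ and consider the $2L$ values $Y_{\ell,t},Y_{\ell,u}$. A smallest one is strictly below the other task's value at the next position. So at least one of the $2L$ error events for $\{t,u\}$ always occurs, and the conditional error probability is at least $1/(2L)$.

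Since $\lfloor T/2\rfloor\ge T/3$, the expected error is at least
$$\frac g{2b}\cdot\frac14\cdot\frac1{2L}\ \ge\ \frac{\min\{1,Tn^{-1/k}\}}{144(k+1)}.$$
Discarding instances with repeated labels costs $o(1)$, uniformly over learners. For large $K$, some valid instance therefore gives the stated bound. ∎

### A.2 Proof of Theorem 2

We use the notation of Sec. 4.1. Sample points are counted with multiplicity. The next two lemmas are versions of the core-set [11] and compression [12] arguments.

**Lemma 2.** *Let $F\subset\mathrm{Ball}(z^*,r)$ be finite and nonempty, with $r+\delta\le k+1$. Then $F\subset\mathrm{Ball}(z,r+\delta)$ for some $z\in Z(F)$.*

*Proof.* Start at any $z\in F$. While some $x\in F$ has $\|x-z\|^2>r+\delta$, replace $z$ by $z'=(1-\eta)z+\eta x$. Since $(1-\eta)(r+\delta)\ge r+\delta/2$,
$$
\begin{aligned}
\|z'-z^*\|^2&=(1-\eta)\|z-z^*\|^2+\eta\|x-z^*\|^2-\eta(1-\eta)\|x-z\|^2\\
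&\le\|z-z^*\|^2-\eta\delta/2 .
\end{aligned}
$$
The initial squared distance is at most $k+1$, so there are at most $4(k+1)^2/\delta^2\le q-1$ updates. ∎

**Lemma 3.** *Let $S\sim P^n$ and let $V$ be a fixed measurable set. Let $U$ be a union of $N$ balls of a fixed radius, with centres chosen from $Z(S)$ by any rule. If $V\setminus U$ always contains at most $a$ sample points, then*
$$\mathbb E\,P(V\setminus U)\le 2a/n+4N\lambda .$$

*Proof.* Put $Q=qN$. The bound is trivial if $Q\ge n$, so assume $Q<n$. The union is described by $N$ sequences of at most $q$ sample indices. There are at most $(n+1)^Q$ descriptions.

For a description $i$, let $U_i$ be its union and $p_i=P(V\setminus U_i)$. Let $a_i$ count the sample points in $V\setminus U_i$ whose indices do not occur in $i$. Given the points that do occur, $a_i$ is binomial with at least $n-Q$ trials and success probability $p_i$. Since $1-1/e\ge1/2$,
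$$\mathbb E\exp\big((n-Q)p_i/2-a_i\big)\le1 .$$
Summing over $i$ and applying Jensen's inequality gives
$$\mathbb E\max_i\big[(n-Q)p_i/2-a_i\big]\le Q\ln(n+1).$$
The chosen description has $a_i\le a$. Hence
$$\tfrac n2\,\mathbb E\,P(V\setminus U)\le a+Q/2+Q\ln(n+1)\le a+2Q\ln(n+1).\qquad∎$$

**The error events.** Fix a task $t$ and a point $x\in\mathcal K_t$. For $u\ne t$, all prototypes of $u$ lie in $\mathcal K_u$. As $r_k<1$, we have $x\notin U_{u,k}$. Thus $f_t(x)$ strictly exceeds every other score unless

- (a) $x\notin U_{t,0}$, or
- (b) $x\in U_{u,j}\setminus U_{t,j+1}$ for some $u\ne t$ and $0\le j<k$.

We bound these events using $b^k\lambda\le1$.

**Event (a).** By Lemma 2 with $r=\rho$, the single ball at level 0 covers $S_t$. Lemma 3 with $V=\mathbb R^d$ bounds the probability of (a) by $4\lambda\le4/b$.

**Event (b).** Fix $u$ and $j$, and condition on $S_u$. For a level-$j$ prototype $z$ of task $u$, let $z'$ be its nearest point in $\mathcal K_t$. By convexity, every $x\in\mathcal K_t$ satisfies
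$$\|x-z\|^2\ge\|x-z'\|^2+\|z-z'\|^2\ge\|x-z'\|^2+1 .$$
Hence $\mathcal K_t\cap U_{u,j}$ lies in a union $V$ of $b^j$ balls of squared radius $r_j-1=r_{j+1}-\delta$. The set $V$ does not depend on $S_t$.

*Case $j+1<k$.* After the $b^{j+1}$ greedy steps, no candidate ball at level $j+1$ contains more than $n/b^{j+1}$ uncovered sample points. Otherwise every step would have covered more than that many new points. By Lemma 2, the same bound holds for each ball of $V$. So $V\setminus U_{t,j+1}$ contains at most $n/b$ sample points, and Lemma 3 gives
$$\mathbb E\,P_t(V\setminus U_{t,j+1})\le2/b+4b^{j+1}\lambda\le6/b .$$

*Case $j+1=k$.* Fix one ball $D$ of $V$ and draw $n+1$ points from $P_t$. By Lemma 2, the points in $D$ are covered by one ball of squared radius $r_k$ whose centre is generated by at most $q$ of them. So at most $q$ of the $n+1$ points lie in $D$ but outside the level-$k$ region built from the other $n$. By exchangeability, $\mathbb E\,P_t(D\setminus U_{t,k})\le q/(n+1)\le2\lambda$. Summing over the $b^{k-1}$ balls gives at most $2/b$.

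The expected error on task $t$ is therefore at most
$$\frac4b+(T-1)\frac{6k}b\le\frac{6kT}b\le12kT\lambda^{1/k}.\qquad∎$$

### A.3 Proof of Theorem 3

Set
$$L=2h+2,\qquad M=\Big\lfloor\frac{\rho}{15h}\Big\rfloor\ge3,\qquad b=\Big\lceil\max\Big\{3,\ (4n)^{1/h},\ \frac{6m+600L^2s}{M}\Big\}\Big\rceil,\qquad N=Mb .$$
Use the trees of Appendix A.1 with $b_\ell=b$ for even $\ell$ and $b_\ell=1$ for odd $\ell$. An $\ell$-tree has $b^{h+1}$ leaves if $\ell$ is even and $b^h$ leaves if $\ell$ is odd.

**Gadgets.** A gadget has a uniformly random type $\ell\in\mathbb Z_L$, two sides, an owner and a test leaf.

- If $\ell$ is even, side 1 is an $\ell$-tree and side 2 consists of its $b$ shifts. The owner is task 1. The test leaf is uniform in side 1.
- If $\ell$ is odd, side 2 consists of $b$ independent $\ell$-trees and side 1 is the unique shift of the first. The owner is task 2. The test leaf is uniform in the first tree of side 2.

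Each side has $b^{h+1}$ leaves.

**Lemma 4.** *Take three independent gadgets. For $t=1,2$, let $X_t$ list the words of prescribed numbers of independent uniform leaves from side $t$ of each gadget, at most $n$ in total. Let $F_t\in\mathbb R^3$ be any function of $X_t$ and the three test words. Call the outcome solvable if, for some $\alpha_1,\alpha_2>0$ and $\beta_1,\beta_2$, the task $\arg\max_t(\alpha_tF_{t,i}+\beta_t)$ owns gadget $i$ for all three $i$. Then the outcome is unsolvable with probability at least $1/(8L)$.*

*Proof.* On the owner's side, call the test leaf and its siblings *blocked*. On the other side, call the new children of the test leaf blocked. For every type, side 1 has $b$ blocked leaves and side 2 has one. The probability that no draw is blocked thus does not depend on the types, and it is at least $1-2n/b^h\ge1/2$. Condition on this event.

*Coupling all types.* In the cycle graph $G$, define a set of walks of $L-1$ steps for each position $p\in\mathbb Z_L$. For even $p$, they start at $c_p$. For odd $p$, they start at any of the $b$ out-neighbours of $c_{p-1}$. In both cases, exclude the walks that begin with $c_p,c_{p+1},\dots,c_{p+L-2}$.

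By Lemma 1, positions $\ell$ and $\ell+1$, together with $x^*$, have the joint law of the unblocked parts and the test word of a type-$\ell$ gadget. The exceptional leaves in Lemma 1 ii) are all blocked. The even position is side 1, and position $\ell$ is the owner.

Take three independent copies of $G$. At every position of every copy, draw a uniform sample of the size prescribed for that gadget and side. For $p\in\mathbb Z_L^3$ with all entries even, let $y(p)$ be the value of $F_1$ on the samples at positions $p_1,p_2,p_3$ and the three cycle words. If all entries are odd, use $F_2$ instead.

Each of the $L^3$ type vectors corresponds to an *edge* $\{p,p'\}$, where $p$ is even, $p'$ is odd, and $\{p_i,p_i'\}=\{\ell_i,\ell_i+1\}$. Given the types, $(F_1,F_2)$ has the law of $(y(p),y(p'))$. It suffices to show that every function $y$ has at least $L^2/4$ unsolvable edges.

*A closed walk.* Fix an even $p$, and let $j$ index a median entry of $y(p)$. Let $\sigma_j=1$ and $\sigma_i=-1$ for $i\ne j$. Suppose that every edge of the closed walk
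$$p,\ p+\sigma,\ \dots,\ p+L\sigma=p$$
is solvable. Consider one step, with old value $y$ and new value $y'$. The old position owns gadget $j$, and the new position owns the other two. So for some $\alpha>0$ and $\beta$,
$$\alpha y'_j+\beta\le y_j,\qquad \alpha y'_i+\beta\ge y_i\quad(i\ne j).$$
Task 2 loses ties, so either the first inequality is strict or the other two are. Subtracting gives
$$\alpha(y'_j-y'_i)<y_j-y_i\qquad(i\ne j).$$
Chain these inequalities around the walk. With $a>0$ the product of the $L$ scales and $D_i=y_j(p)-y_i(p)$, we obtain $aD_i<D_i$ for both $i\ne j$. The two numbers $D_i$ are then nonzero and have the same sign. This contradicts the choice of $j$ as a median.

*Counting.* Each of the $(L/2)^3$ even vectors thus yields an unsolvable edge on its walk. An edge determines $\pm\sigma$, hence $j$, hence the walk containing it. That walk has $L/2$ even vectors. So there are at least $(L/2)^2$ unsolvable edges. ∎

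**The instance.** Take $N$ independent gadgets in mutually orthogonal coordinate spaces. Add to every word of gadget $a$ a further orthogonal unit vector $o_a$. Let $J$ be a uniformly random $M$-subset of $[N]$.

- $P_1$ chooses a uniform gadget in $[N]$ and a uniform leaf of its side 1.
- $P_2$ chooses a uniform gadget in $J$ and a uniform leaf of its side 2.

All points have squared norm $L+1$. Suppose the labels are distinct. For $a\in J$ of type $\ell$, let $v$ be the root label of the tree containing the test leaf. If $\ell$ is odd, let $v'$ be the label of that root's only child. In the coordinates of gadget $a$, define
$$w_a=\begin{cases}o_a-e_{\ell,v},&\ell\text{ even},\\ o_a+e_{\ell,v}-e_{\ell+1,v'},&\ell\text{ odd}.\end{cases}$$
The vector $w=\sum_{a\in J}w_a$ has inner product 0 with every point of task 1 and inner product 1 with every point of task 2. Also $\|w\|^2\le3M$. The squared ratio of radius to gap is therefore at most $3M(L+1)\le15hM\le\rho$. After rescaling, Assumptions 1 and 2 hold.

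**Reduction to three gadgets.** For $a\in J$, the possible test leaves of gadget $a$ have total mass $1/N$ under the owner's distribution. Fix the instance, the samples and $\omega$. For any calibration, let $\varepsilon_a$ be the fraction of these leaves that are misclassified. The TP error is at least $\frac1{2N}\sum_{a\in J}\varepsilon_a$.

Let $\Delta$ be a uniform 3-subset of $J$. Call $\Delta$ unsolvable if no calibration classifies its three test points correctly. By a union bound, this has probability at most $\frac3M\sum_{a\in J}\varepsilon_a$. The bound holds for every calibration, including the oracle's. Hence
$$\mathbb E[\text{TP error}]\ \ge\ \frac{\Pr(\Delta\text{ is unsolvable})}{6b}.\tag{1}$$

**Removing the buffer.** The set $\Delta$ is a uniform triple in $[N]$, independent of $S_1$. With probability at least $1-3m/N\ge1/2$, no buffer point comes from a gadget in $\Delta$. Condition on this event. Also fix $\omega$, the set $J\setminus\Delta$, and the gadget index of each point of $S_1$.

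Let $C$ consist of $J\setminus\Delta$ and the gadget indices in the buffer. Then $\Delta$ is a uniform triple outside $C$. There are at least $N-m-M+3\ge N/2+3$ gadgets outside $C$, so they contain at least $N/6$ disjoint triples.

**Removing the summary.** Let $V_a$ consist of gadget $a$ and the leaves that $S_1$ draws from it. The $V_a$ are independent of one another and of $\Delta$, and $W$ is a function of them. For disjoint triples $\Delta_1,\Delta_2,\dots$ outside $C$, independence and the chain rule for mutual information give
$$\sum_i I\big(W,V_C\,;V_{\Delta_i}\big)=\sum_iI\big(W;V_{\Delta_i}\mid V_C\big)\le s\ln2 .$$
Averaging over a random family of disjoint triples, the mean of $I(W,V_C;V_\Delta)$ over $\Delta$ is at most $6s\ln2/N\le\ln2/(100L^2)$. By Pinsker's and Jensen's inequalities, the joint law of $(W,V_C)$ and $V_\Delta$ has average total variation distance at most $1/(16L)$ from the product of its marginals.

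Now fix $\Delta$ and the gadget index of each point of $S_2$. Let $X_t$ be the part of $S_t$ that comes from $\Delta$. The experiment can be generated in three steps.

1. Draw $(W,V_C,V_\Delta)$.
2. Draw the remaining points of $S_1$ from their conditional law. This law depends on $V_\Delta$ only through $X_1$, because the $V_a$ are independent and $W$ is a function of $S_1$. For impossible values of $(W,V_C,X_1)$, define it arbitrarily.
3. Draw $S_2$ from the gadgets in $J\subset C\cup\Delta$.

Replace the law in step 1 by the product law. In this modified experiment, fix $W$, $V_C$, the part of $S_2$ outside $\Delta$, and the auxiliary randomness of step 2. The buffer is then fixed too. The scores of task $t$ at the three test points are now functions of $X_t$ and the test words. By Lemma 4, $\Delta$ is unsolvable with probability at least $1/(8L)$.

Returning to the original experiment,
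$$\Pr(\Delta\text{ is unsolvable})\ge\frac12\Big(\frac1{8L}-\frac1{16L}\Big)=\frac1{32L}.$$
By (1), the expected error is at least $1/(192Lb)$. For large $K$, some instance with distinct labels has expected error at least $1/(200Lb)$. Finally, $L\le4h$ and $M\ge\rho/(20h)$, so
$$b=O\big(\max\{n^{1/h},\ h(m+h^2s)/\rho\}\big).$$
This proves the theorem. ∎

### A.4 Proof of Proposition 1 and Corollary 1

Let $(x_i,x_i')$, for $i\le m$, be the first $m$ points of the two tasks. Each task lies within $2R$ of its first point. If $\|x_1-x_1'\|>4R$, the perpendicular bisector of these two points classifies perfectly.

Otherwise both tasks lie within $6R$ of $x_1$. The lifted vectors $(x-x_1,6R)$ have squared norm at most $72R^2$. A hyperplane through the origin separates them with margin at least $\gamma/(2\sqrt2)$. On vectors of norm at most $r$ with margin $\mu$, the perceptron makes at most $r^2/\mu^2$ updates [13]. Here this is $576\rho$.

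Process the pairs $i=2,\dots,m$ in order. If the current hypothesis errs on a pair, update on one misclassified point, counting the value zero as an error. Let $g_i$ be the hypothesis after $i$ pairs, with $g_1=0$. Its expected TP error is at most the probability of an update at pair $i+1$, where we imagine one extra pair for $i=m$. So a uniformly chosen $g_i$ has expected error at most $576\rho/m$. Taking $f_1=0$ and $f_2$ equal to the resulting affine function proves Proposition 1.

For Corollary 1 i), the hypothesis gives $n^{-1/h}\ge\rho/m$, so the minimum in Theorem 3 equals $\rho/(hm)$. For the lower bound in ii), take $h=\lfloor\rho/45\rfloor\ge\rho/90$. The upper bounds follow from Proposition 1 and Theorem 2, since $k\le\rho$. ∎

### A.5 Proof of Proposition 2

Use the two-task instances $(P_1,P_2)$ of Appendix A.1 with $k'$ in place of $k$. Let $o$ be a new orthogonal unit vector, and put $z_1=o$, $z_2=-o$ and $p=1/(4m)$. Let $P_t'$ draw from $P_t$ with probability $p$ and return $z_t$ otherwise.

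Let $t$ be the upper task and $e$ the basis vector of its root. The vector $e+z_t$ has inner product 1 with every point of task $t$, and at most 0 with every point of the other task. All squared norms of points are at most $k'+1$. So the squared ratio of radius to gap is at most $2(k'+1)\le\rho$.

With probability at least $1-2mp=1/2$, the two buffers contain only $z_1$ and $z_2$. An isolated learner for $(P_1,P_2)$ can simulate the given learner conditioned on this event. It replaces its first $m$ points by $z_t$, and each later point by $z_t$ with probability $1-p$. By Appendix A.1, some instance gives the original learner an expected error of at least
$$\frac12\cdot p\cdot\frac{n^{-1/k'}}{150(k'+1)}\ \ge\ \frac{n^{-1/k'}}{600\rho m}.\qquad∎$$

### A.6 Proof of Proposition 3

All points have norm 1, and coordinate $j$ separates the tasks by a gap of 1. A test point $x\sim P_1$ lies in $S_1$ with probability at most $n/(K-1)$. Given $S_1$, $\omega$ and the event $x\notin S_1$, the pair $(x,e_j)$ is a uniform ordered pair of distinct unseen basis vectors. The detector thus ranks $x$ above $e_j$ with conditional probability $1/2$, counting ties as one half. ∎
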